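# Swap Irreducibility for Non-Degenerate Directed Hypergraphs Is PSPACE-Complete, Even with Bounded Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DiNgHy algorithms of Abuissa, Riondato, and Upfal use swaps to sample non-degenerate directed hypergraphs with given degrees and hyperedge dimensions. Their correctness rests on the irreducibility of a Markov chain, for which those authors give sufficient conditions and ask for better ones. We show how far such conditions can go. Deciding irreducibility is PSPACE-complete, even when tail dimensions and out-degrees are bounded by a (large) absolute constant, with heads unrestricted. For every fixed $\varepsilon>0$, it is even PSPACE-hard to tell whether swaps connect all states, or whether moves that rewrite $m^{1-\varepsilon}$ of the $m$ hyperedges at once fail to. Under the same bounds, we construct irreducible instances with diameter and worst-case mixing time $2^{\Omega(m)}$. In contrast, when both tails and heads are bounded by a fixed constant, irreducibility is decidable in polynomial time and every component has polynomial diameter. These results hold for edge-ordered and edge-unordered hypergraphs.

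**Keywords:** Computational Complexity · Directed Hypergraphs · Markov Chain Monte Carlo · Reconfiguration

## 1 Introduction

A directed hypergraph (dihypergraph) records interactions from one group of entities, the tail, to another, the head. Examples are reactants and products, or the sponsor and cosponsors of a bill. It is *non-degenerate* if no entity is on both sides of an interaction.

To judge whether a feature of an observed dihypergraph is surprising, one compares it with random dihypergraphs having the same in- and out-degrees and the same tail and head dimensions. Abuissa et al. [1] sample the non-degenerate ones with a Markov chain, DiNgHy, that exchanges nodes between two tails or two heads. If the chain is reducible, it explores only part of the null model, and a test based on it may give the wrong answer.

They prove irreducibility under a condition on all states [1, Thm. 1], and derive from it a condition on the degrees and dimensions [1, Corol. 2]. Neither is necessary, and three of their nine real datasets fail the second. They propose strengthening both. For directed graphs an exact criterion is known [12], so one may hope for the same here.

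**Contributions** We show that an efficient exact criterion exists when hyperedges have bounded dimension, but not, unless P = PSPACE, when only the tails do.

- Deciding irreducibility is PSPACE-complete when tail dimensions and out-degrees are at most an absolute constant $\tau$ (Thm. 1). This remains so if swaps are supplemented by arbitrary moves on $m^{1-\varepsilon}$ of the $m$ hyperedges. The constant is large, and we do not compute it.
- Under the same bound, there are irreducible instances with two states that are $2^{\Omega(m)}$ swaps apart (Thm. 2). The argument in [1] builds swap sequences of polynomial length. No argument with this feature can cover all irreducible instances, and this conclusion needs no complexity assumption. The obstacle lies in the moves: the edge-ordered null models of our instances can be sampled efficiently by other means (App. A).
- For every fixed $d$, irreducibility is decidable in polynomial time when all hyperedges have dimension at most $d$ (Thm. 3). The exponent depends on $d$ and is too large for practical use.

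## 2 Related Work

Swaps connect all binary matrices with given margins [15], and Fu et al. [9] show that the lazy swap chain mixes rapidly for all margins. The degree-preserving model of Preti et al. [14], which allows degeneracy, is a product of two such spaces. Chodrow and Mellor [4] proposed the non-degenerate model, whose swap chain can be reducible [1]. We know of no earlier published hardness result for the irreducibility of this chain, nor of a superpolynomial lower bound on its finite distances.

Non-degenerate dihypergraphs with given degrees and dimensions are the solutions of *3-color tomography* instances. Dürr et al. [7] prove that deciding whether a solution exists is NP-hard. They freeze regions of a matrix by making Ryser's inequalities tight, and our Lemma 2 is a weighted form of this idea. Our question is different, since a solution is always given.

Other negative results allow the input to forbid cells. Bonamy et al. [3] show that swap reachability between perfect matchings of a given graph is PSPACE-complete. De Loera and Onn [5] show that three-way tables with arbitrary line sums need arbitrarily complicated moves. In our setting, degrees and dimensions alone must create all the structure.

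We borrow several ideas from reconfiguration. Our gadgets play the roles of the gates of Hearn and Demaine's constraint logic [11]. Gopalan et al. [10] prove that connectivity of the solutions of a Boolean formula is PSPACE-complete, and we use their device of a machine that restarts when a clock overflows. Wrochna [17] obtains hardness of reachability at bounded bandwidth from string rewriting, and notes that connectivity of the whole solution graph eludes his method. Sect. 4.4 supplies the bounded-width connectivity result that we need.

## 3 Preliminaries

### 3.1 Dihypergraphs and Moves

We write a non-degenerate edge-ordered dihypergraph $G=(N,E)$ as a matrix with a row for each node and a column for each hyperedge. The entry in cell $(v,e)$ is $\mathsf T$ if $v$ is in the tail of $e$, $\mathsf H$ if it is in the head, and $0$ otherwise. Tails and heads are non-empty. A *line* is a row or a column.

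The set $\mathcal D(G)$ of *states* consists of all matrices with as many $\mathsf T$'s and $\mathsf H$'s as $G$ in every line. A *Non-Degenerating Swap (NDS)* replaces a submatrix
$$\begin{pmatrix}c&0\\0&c\end{pmatrix}\quad\text{by}\quad\begin{pmatrix}0&c\\c&0\end{pmatrix},\qquad c\in\{\mathsf T,\mathsf H\},$$
or conversely. The *state graph* joins states that differ by an NDS. The DiNgHy chain is irreducible iff this graph is connected.

A *reordering* is a permutation of the columns that preserves tail and head dimensions. The state graph of the *edge-unordered* model is the quotient by reorderings.

In either model, IRREDUCIBILITY asks whether the state graph of a given $G$ is connected. REACHABILITY asks whether two given states are in the same component. Both are in PSPACE, because NPSPACE = PSPACE [16] and pairs of states can be enumerated in polynomial space.

**Definition 1.** *Two states differ by an $r$-move if, after reordering one of them, the cells where they differ can be covered by at most $r$ lines.*

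An NDS is a 2-move. An $r$-move may rewrite any $r$ hyperedges, or all incidences of any $r$ nodes. Since reordering is free, lower bounds for $r$-moves apply to both models.

### 3.2 Boards

A *board* is a set of cells, and a *filling* assigns 0 or 1 to each. Direct every 1-cell from its row to its column, and every 0-cell from its column to its row. Two fillings with equal line sums differ on a cell-disjoint union of directed cycles. To *flip* a cycle is to complement its cells. A swap is a flip of a cycle with two rows.

A *chord* is a board cell, not on the cycle, whose row and column are both on the cycle.

**Fact 1** *If a directed cycle with $\ell$ rows has a chord, it can be flipped by flipping in turn two shorter directed cycles, with $\ell+1$ rows in total.*

Indeed, the chord closes a directed cycle with one of the two paths between its ends. After that cycle is flipped, the chord closes a directed cycle with the other path. The second flip restores the chord.

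A board is *nested* if its lines can be given real values so that it consists of the cells whose row value is at most their column value. The next lemma is standard (cf. [8, 15]).

**Lemma 1.** *Two fillings of a nested board with equal line sums are connected by polynomially many swaps within the board.*

*Proof.* On any cycle, the row of least value forms a board cell with every column of the cycle. So every cycle with at least three rows has a chord. By Fact 1 and induction, $\ell-1$ swaps flip a cycle with $\ell$ rows. □

### 3.3 Constraint Systems

A *constraint system* has an ordered list of variables with finite domains, and a set of *nogoods*, which are non-empty partial assignments. A *solution* is a full assignment containing no nogood. Two solutions are *adjacent* if they differ in one variable.

The system has *width* at most $\omega$ if each domain has at most $\omega$ elements and each nogood lies within $\omega$ consecutive variables.

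## 4 Lower Bounds for Dihypergraphs with Bounded Tails

Call a dihypergraph *$\tau$-thin* if all its tail dimensions and out-degrees are at most $\tau$. There is an absolute constant $\tau$ for which the following two theorems hold.

**Theorem 1.** *Fix $0<\varepsilon<1$. Given a $\tau$-thin non-degenerate dihypergraph $G=(N,E)$ and a state $G'\in\mathcal D(G)$, it is PSPACE-hard to distinguish between these cases:*

- *the state graph is connected;*
- *no sequence of $|E|^{1-\varepsilon}$-moves leads from $G$ to $G'$.*

*In both models, IRREDUCIBILITY and REACHABILITY are PSPACE-complete for $\tau$-thin dihypergraphs.*

The condition of [1, Corol. 2] is in P. That of [1, Thm. 1] quantifies universally over states and is in coNP. By Thm. 1, no condition in the polynomial hierarchy characterizes irreducibility, unless PSPACE collapses to that hierarchy.

**Theorem 2.** *For all integers $n,r\ge2$, there is a $\tau$-thin non-degenerate dihypergraph with $\Theta(nr)$ nodes and hyperedges whose state graph is connected, and which has two states that cannot be joined by fewer than $2^n$ $r$-moves.*

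Run any Markov chain whose transitions are $r$-moves from each of these two states, for fewer than $2^{n-1}$ steps. The resulting distributions have disjoint supports, so one is at total variation distance at least $1/2$ from the target. With $r=2$, this gives worst-case mixing time $2^{\Omega(|E|)}$ for DiNgHy and for its edge-unordered variant DiNgHy-U.

The idea of the proofs is to place nodes and hyperedges in the plane. We choose the degrees so that tails can change only along vertical lines, and heads only along horizontal lines. Where two lines meet, they can share a cell, which non-degeneracy allows at most one of them to occupy. This mutual exclusion suffices to simulate a computation. Keeping all points near the diagonal keeps the tails small.

### 4.1 Forcing entries with degrees

Give each row and each column a point of $\mathbb Z^2$. For a cell, let $(\xi,\eta)$ be the point of its row minus the point of its column. Its *permitted* entries are as follows.

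| | $\xi<0$ | $\xi=0$ | $\xi>0$ |
|---|---|---|---|
| $\eta>0$ | $\mathsf H$ | $\mathsf H$ | $\mathsf H$ |
| $\eta=0$ | $0,\mathsf H$ | $0,\mathsf T,\mathsf H$ | $\mathsf T$ |
| $\eta<0$ | $0$ | $0,\mathsf T$ | $\mathsf T$ |

**Lemma 2.** *If all entries of $G$ are permitted, then so are all entries of every state in $\mathcal D(G)$.*

*Proof.* Let $\theta$ exceed every $|\xi|$. In each cell, give the entries $0,\mathsf T,\mathsf H$ the scores $0,\xi,\theta\eta$. The permitted entries are exactly those of maximum score. Writing $(x_v,y_v)$ and $(x_e,y_e)$ for the points, the total score of a state is
$$\sum_{v\in N}\big(x_v\,\mathsf{odeg}(v)+\theta y_v\,\mathsf{ideg}(v)\big)-\sum_{e\in E}\big(x_e\,\mathsf{tdim}(e)+\theta y_e\,\mathsf{hdim}(e)\big).$$
It depends only on degrees and dimensions. Since $G$ attains the maximum in every cell, so does every state. □

### 4.2 Gadgets

A *wiring* of bandwidth $\beta$ is a simple bipartite graph without isolated vertices. Its two classes of vertices are the *tail gadgets* and the *head gadgets*, and its edges are the *ports*. Gadgets carry distinct integers $\mu(g)$, which differ by at most $\beta$ across each port. Each tail gadget has one port designated as its *center*, and its other ports are its *leaves*.

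**Placement** We create the following rows and columns.

- A port between a tail gadget $g$ and a head gadget $h$ gets one row and one column, both at $(6\mu(g),6\mu(h))$. They belong to both gadgets, and we identify the port with their common cell.
- A tail gadget $g$ with $k$ leaves gets $k+1$ *auxiliary* rows at $(6\mu(g),\,6\mu(g)-6\beta-2)$, and $k+1$ auxiliary columns at $(6\mu(g),\,6\mu(g)+6\beta+2)$.
- A head gadget $h$ with $k$ ports gets $k-1$ auxiliary rows at $(6\mu(h)-6\beta-2,\,6\mu(h))$, and $k-1$ auxiliary columns at $(6\mu(h)+6\beta+2,\,6\mu(h))$.
- Each column, at $(x,y)$, gets three *padding* rows, at $(x+1,y+1)$, $(x+1,y-1)$, and $(x-1,y-1)$.

Comparing residues modulo 6 shows that a row and a column have the same first coordinate iff they belong to a common tail gadget. The same holds for second coordinates and head gadgets.

The *board of a gadget* consists of the cells between its rows and columns that have $\eta\le0$ (for a tail gadget) or $\xi\le0$ (for a head gadget). A cell on no board has only one permitted entry. Two boards can meet only in a port.

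Each board contains the ports of its gadget, and every cell of the gadget that is in an auxiliary line. It is nested, with the varying coordinate as value. It remains nested if any ports are deleted: raise the values of their rows by $1/2$.

**Line sums** In a gadget, write $(p_i,q_i)$ for the row and column of port $i$, and $u_i,v_i$ for the $i$-th auxiliary row and column, $i\ge1$. We assign *levels* to these lines, separately for each gadget.

- In a head gadget, all $p_i$ and $v_i$ have level 0, and all $q_i$ and $u_i$ have level 1.
- In a tail gadget with center $0$ and leaves $1,\dots,k$, the row $p_0$ has level 0 and the column $q_0$ has level $k+1$. For $i\ge1$, the lines $p_i$ and $v_i$ have level $i-1$, and $q_i$ and $u_i$ have level $i$.

The *weight* of a cell is the level of its column minus that of its row. The *reference filling* has ones exactly on the board cells of positive weight and on the cells $(u_i,v_i)$, which have weight $-1$.

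A filling is *valid* if it has the line sums of the reference filling. It *holds* the ports where it is 1 and *releases* the others.

**Lemma 3.**

1. *Every valid filling of a head gadget holds a port. For each port, some valid filling holds that port and no other.*
2. *No valid filling of a tail gadget releases both the center and a leaf. Some valid filling releases exactly the center, and some valid filling releases exactly the leaves.*

*Proof.* Let $P$ be the sum of the positive weights on the board, and $a$ the number of auxiliary rows. The total weight of the ones is determined by the line sums, so it equals $P-a$ in every valid filling. Hence the released ports have total weight at most $a$.

In a head gadget, the $k$ ports have weight 1 and $a=k-1$. In a tail gadget, the center has weight $k+1=a$ and each leaf has weight 1. This proves both restrictions.

For existence, start from the reference filling, where all cells of weight 0 are empty. To release a port $i$ of a head gadget, or a leaf $i$, move the ones at $(p_i,q_i),(u_j,v_j)$ to $(p_i,v_j),(u_j,q_i)$. In a head gadget use a different $j$ for each port, and in a tail gadget use $j=i$.

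To release a center, move the ones at $(p_0,q_0),(u_1,v_1),\dots,(u_{k+1},v_{k+1})$ to
$$(p_0,v_1),\ (u_1,v_2),\ \dots,\ (u_k,v_{k+1}),\ (u_{k+1},q_0).$$
In each case the line sums are preserved, and the new cells are board cells of weight 0. □

A choice of one valid filling per gadget is *compatible* if no port is held by both its gadgets. Its *matrix* has $\mathsf T$ at the ones of tail gadgets, $\mathsf H$ at the ones of head gadgets, 0 in the remaining board cells, and the unique permitted entry elsewhere.

**Lemma 4.** *Let $G$ be the matrix of a compatible choice.*

1. *$G$ is an $O(\beta^2)$-thin non-degenerate dihypergraph.*
2. *$\mathcal D(G)$ is the set of matrices of compatible choices.*
3. *Two states that differ in the filling of only one gadget are connected by NDSs.*
4. *An $r$-move changes at most $r$ port cells.*

*Proof.* (1) Each column has entries $\mathsf H,\mathsf T,0$ in its three padding rows, so tails and heads are non-empty. Charge each padding row to a gadget of its column, and every other line to a gadget it belongs to. Each gadget $g$ is charged $O(\beta)$ lines, and both coordinates of each are within $6\beta+3$ of $6\mu(g)$.

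An entry $\mathsf T$ requires $\xi\ge0\ge\eta$. The gadgets charged with its row and column then have numbers differing by at most $2\beta+1$. So every line contains $O(\beta^2)$ entries $\mathsf T$.

(2) By Lemma 2, every state has only permitted entries. In such a matrix, the number of $\mathsf T$'s in a line is a constant plus its sum on the board of its tail gadget, if it has one. The same holds for $\mathsf H$'s and head gadgets. So the matrix is a state iff all its fillings are valid.

(3) Delete from the gadget's board the ports held by its neighbors. Both fillings are 0 there, and the remaining board is nested. Its 0-cells are 0 in the matrix, so the swaps given by Lemma 1 are NDSs.

(4) Suppose a column at $(x',y')$ has entries $\mathsf H,\mathsf T,0$ in the padding rows of a column at $(x,y)$. The table gives $|x'-x|<1$ and $|y'-y|<1$, so the points coincide. Thus the content of a column determines its point. A port column is the only column at its point, so reorderings leave port columns unchanged. Finally, each line contains at most one port cell. □

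### 4.3 Simulating a constraint system

**Lemma 5.** *Fix $\omega$. Given a constraint system of width at most $\omega$ with $L$ variables, and one of its solutions, we can construct in polynomial time an $O_\omega(1)$-thin non-degenerate dihypergraph with $\Theta_\omega(L)$ nodes and hyperedges. There is a relation "state $X$ displays solution $s$" with the following properties.*

1. *The solutions displayed by a state $X$ form a non-empty product $\prod_z A_X(z)$ over the variables $z$.*
2. *Every solution is displayed by a state computable from it in polynomial time.*
3. *States that display equal or adjacent solutions are connected by NDSs.*
4. *If $X$ and $Y$ differ by an $r$-move, then $A_X(z)=A_Y(z)$ for all but at most $r$ variables.*

*Proof.* Use the following gadgets:

- a tail gadget $[z,a]$ for each variable $z$ and value $a$;
- a head gadget $[z]$ for each variable, joined to the center of every $[z,a]$;
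- a head gadget $[\nu]$ for each nogood $\nu$, joined to a leaf of $[z,a]$ for every $(z,a)\in\nu$.

Number the gadgets in the order of their first variables. Each variable is first in $O_\omega(1)$ gadgets, so the bandwidth is $O_\omega(1)$.

For a compatible choice $X$, let $A_X(z)$ be the set of values $a$ such that $[z,a]$ releases its center. It is non-empty because $[z]$ holds a port. Each $[\nu]$ also holds a port, shared with some $[z,a]$. That tail gadget releases a leaf, so it holds its center, and $a\notin A_X(z)$. Hence no assignment in $\prod_zA_X(z)$ contains a nogood. We say that $X$ displays these assignments, which proves (1).

Conversely, let $A=\prod_zA(z)$ be a non-empty product consisting of solutions. Every nogood then contains a pair $(z,a)$ with $a\notin A(z)$. Using Lemma 3, fix a choice $X_A$ in which:

- $[z,a]$ releases exactly its center if $a\in A(z)$, and exactly its leaves otherwise;
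- $[z]$ holds only one port, shared with some $[z,a]$ with $a\in A(z)$;
- $[\nu]$ holds only one port, shared with some $[z,a]$ with $a\notin A(z)$.

This choice is compatible and displays exactly $A$. Write $X_s$ for $X_{\{s\}}$. Our dihypergraph is the matrix of $X_s$ for the given solution $s$. Lemma 4 now gives thinness, (2), and (4).

For (3), let $X$ display a solution $s$. Replace its fillings by those of $X_s$, one gadget at a time, in this order:

- First the gadgets $[z]$. Each new filling holds only the center of $[z,s(z)]$, which that gadget releases because $X$ displays $s$.
- Then the gadgets $[z,a]$ with $a\ne s(z)$. Each new filling holds only its center, which $[z]$ now releases.
- Then the gadgets $[\nu]$. Each new filling holds only a leaf released in the previous stage.
- Last the gadgets $[z,s(z)]$, whose neighbors all have their fillings from $X_s$.

Every intermediate choice is compatible, so Lemma 4(3) connects $X$ to $X_s$. If $s'$ is adjacent to $s$, then $\{s,s'\}$ is a product, and $X_{\{s,s'\}}$ is connected to both $X_s$ and $X_{s'}$. □

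### 4.4 A hard constraint system of bounded width

Irreducibility concerns all states, including those that no computation reaches. We therefore need a machine that behaves well from every configuration.

A *line machine* of length $n$ acts on words $w_1\cdots w_n$ over an alphabet $\Sigma$, framed by fixed end markers $w_0,w_{n+1}$. A word is *legal* if each pair of consecutive letters is in a given set of allowed pairs. Each position $1\le j\le n$ has a *rule*, a partial map sending $(w_{j-1},w_j,w_{j+1})$ to a new letter $w_j'\ne w_j$.

We require that exactly one rule applies to each legal word $w$, and that the result $F(w)$ is legal. Let $\Gamma$ be the undirected graph on legal words with edges $\{w,F(w)\}$. As in any functional graph, each component has one cycle, all its orbits enter that cycle, and all other edges are bridges.

**Lemma 6.** *There are a fixed alphabet $\Sigma$ and a PSPACE-complete language $\mathcal L$ with the following properties.*

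1. *From a string $u$ we can construct in polynomial time a line machine over $\Sigma$ and legal words $w^0,w^1$. If $u\in\mathcal L$, then $\Gamma$ is connected. Otherwise $w^0$ and $w^1$ are in different components.*
2. *For every $n\ge2$, some line machine of length $n$ over $\Sigma$ has $\Gamma$ connected and two legal words at distance at least $2n\cdot2^n$.*

*Proof.* Fix a deterministic Turing machine that stays within its input cells and accepts a PSPACE-complete language $\mathcal L$. One exists by padding. Write its configurations on $u$ as words in $\Lambda^n$, with $n\ge2$, and let $c_0$ be the initial one.

A step is a map $\mathrm{next}$ that computes each letter from the old letter and its two neighbors. We extend it in this form to all of $\Lambda^n$. We may assume that a special letter $\checkmark$ appears in the computation iff $u$ is accepted, and that another letter $\diamond$ never changes.

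Let $M=|\Lambda|^n$. For $c\in\Lambda^n$ and $0\le t<M$, define
$$\Phi(c,t)=\begin{cases}(\checkmark^n,0)&\text{if $c$ contains }\checkmark,\\(c_0,0)&\text{if it does not, and }t=M-1,\\(\mathrm{next}(c),t+1)&\text{otherwise.}\end{cases}$$
An accepting computation produces $\checkmark$ within $M-1$ steps. So if $u\in\mathcal L$, every orbit of $\Phi$ reaches the fixed point $(\checkmark^n,0)$, after at most one restart. If $u\notin\mathcal L$, the orbit of $(c_0,0)$ never reaches it.

We implement $\Phi$ by sweeps, in the manner of Dijkstra's token passing [6]. A letter of $\Sigma$ consists of a *phase* in $\mathbb Z_4$, a letter of $c$, a base-$|\Lambda|$ digit of $t$, and scratch space of constant size. The least significant digit is on the left.

A pair is allowed if it contains an end marker, if its phases are equal, or if the left phase is odd and the right one even. The phases of a legal word thus form a word $p^aq^{n-a}$, with $p$ odd, $q$ even, and $0\le a\le n$. The rule at position $j$ applies in two situations:

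- its phase $q$ is even, and either $j=1$ or the left neighbor has phase $q+1$;
- its phase $p$ is odd, and either $j=n$ or the right neighbor has phase $p+1$.

The rule increments the phase. Since $p-q=\pm1$ in $\mathbb Z_4$, exactly one rule applies, and legality is preserved. Every legal word reaches the phases $0^n$. From there, a *round* of $4n$ steps makes four sweeps, alternately rightward and leftward, and returns to $0^n$.

In the first sweep, position $j$ overwrites its scratch space with the $j$-th letter of $\mathrm{next}(c)$, the $j$-th digit and carry of $t+1$, and whether $\checkmark$ occurs among the first $j$ letters of $c$. Position $n$ then knows which case of $\Phi$ applies. The second sweep passes this case leftward and writes $\Phi(c,t)$. For this, the $j$-th letter of $c_0$ is built into the $j$-th rule. The third sweep erases the scratch space, and the fourth changes only phases.

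Write $\langle c,t\rangle$ for the word with phases $0^n$ and empty scratch space. A round starting with data $(c,t)$ and any scratch content ends at $\langle\Phi(c,t)\rangle$. The word $w^1=\langle\checkmark^n,0\rangle$ is on a cycle of $F$, and is the only word with phases $0^n$ on that cycle. Taking $w^0=\langle c_0,0\rangle$ proves (1).

For (2), set $c_0=\checkmark^n$. Every orbit reaches $w^1$, so $\Gamma$ is connected. After $4n(M-1)$ steps, the orbit of $\langle\diamond^n,0\rangle$ is at $\langle\diamond^n,M-1\rangle$, still off the cycle. Each of these steps crosses a bridge separating the start from $w^1$. Finally, $4n(M-1)\ge2n\cdot2^n$. □

Next we encode a line machine so that changing $r$ variables at once gains little. Each letter is tied to the constraints on it by wires too long to be rewritten in one move.

**Lemma 7.** *Fix $\Sigma$. From a line machine of length $n$ over $\Sigma$ and an integer $r\ge2$, we can construct, in time polynomial in $nr$, a constraint system with $\Theta(nr)$ variables and width bounded independently of $n$ and $r$. Its variables include the letters $w_j$, and the following hold.*

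1. *The word of a solution is legal. Every legal word extends to a solution in polynomial time.*
2. *If the words of two solutions are connected in $\Gamma$, the solutions are connected through adjacent solutions.*
3. *If two solutions differ in at most $r$ variables, and their words differ in $k$ positions, then the words are at distance at most $k$ in $\Gamma$.*

*Proof.* Consider non-empty sets $P,Q,R$ of letters for positions $j-1,j,j+1$. Call $(P,Q,R)$ *admissible at $j$* if all pairs in $P\times Q$ and in $Q\times R$ are allowed, and one of the following holds:

- $|Q|=1$;
- $P=\{a\}$, $Q=\{b,b'\}$, $R=\{c\}$, and the rule at $j$ sends $(a,b,c)$ to $b'$.

Admissibility is preserved when the sets shrink to non-empty subsets.

Besides $w_0,\dots,w_{n+1}$, create a *wire* for each $1\le j\le n$ and $i\in\{j-1,j,j+1\}$. It consists of variables $S^{ij}_1,\dots,S^{ij}_{r+1}$, whose values are non-empty sets of letters for position $i$. We require that
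$$w_i\in S^{ij}_1\subseteq S^{ij}_2\subseteq\dots\subseteq S^{ij}_{r+1},$$
and that the last sets of the three wires into $j$ are admissible at $j$. Each membership, inclusion, or admissibility condition involves at most three variables. Its violating assignments are the nogoods.

To order the variables, put $w_i$ at the integer $i(r+2)$, and $S^{ij}_l$ at $i(r+2)+l(j+2-i)$. Each integer receives $O(1)$ variables, and the variables of each condition are within distance 3 of each other. Sorting gives bounded width.

(1) Admissibility implies legality. A legal word $w$ extends to the solution $\hat w$ in which all sets are singletons.

(2) Any solution with word $w$ is connected to $\hat w$: shrink the sets of each wire to singletons, from first to last. Now let $F$ change $w_i$ from $b$ to $b'$. Starting at $\hat w$, enlarge the sets on each wire out of $i$ to $\{b,b'\}$, from last to first. Admissibility at $i$ holds by the rule and the legality of $w$ and $F(w)$. At $i\pm1$, the middle set is a singleton, so legality suffices. We can now change $w_i$, obtaining a solution with word $F(w)$.

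(3) Let the words be $w$ and $w'$. On each wire, some variable has the same value in both solutions. That set contains $w_i$ and $w_i'$, and is contained in the last set of the wire in the first solution. Hence
$$\big(\{w_{j-1},w'_{j-1}\},\ \{w_j,w'_j\},\ \{w_{j+1},w'_{j+1}\}\big)$$
is admissible for every $j$. So every word that takes each letter from $w$ or $w'$ is legal. Wherever $w_j\ne w_j'$, the neighboring letters agree, and the rule at $j$ turns one of $w_j,w'_j$ into the other. Changing these positions one at a time gives a path of length $k$ in $\Gamma$. □

### 4.5 Proofs of the theorems

Apply Lemma 7 and then Lemma 5 to a machine from Lemma 6. The result has $\Theta(nr)$ nodes and hyperedges. Since $\Sigma$ is fixed, it is $\tau$-thin for an absolute constant $\tau$.

Say that a state *displays a word* if it displays a solution with that word. We need two observations.

**(A)** *If $\Gamma$ is connected, then so is the state graph.* Every state displays a solution, so this follows from Lemmas 7(2) and 5(3).

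**(B)** *If $X$ displays $w$, $Y$ displays $w'$, and $\ell$ $r$-moves lead from $X$ to $Y$, then $w$ and $w'$ are at distance at most $(\ell+1)n$ in $\Gamma$.*

To prove (B), start with a solution that has word $w$ and is displayed by $X$. After each move, Lemma 5(4) lets us change at most $r$ variables to obtain a solution displayed by the new state. By Lemma 7(3), its word travels distance at most $n$. At $Y$, replace the letters by those of $w'$, one at a time. By Lemma 5(1), each intermediate assignment is a solution, so each replacement costs distance at most 1.

*Proof (of Thm. 1).* Use the machine of Lemma 6(1), and let $G$ and $G'$ display $w^0$ and $w^1$. We have $|E|\le Cnr$ for an absolute constant $C\ge1$. Choose $r=\lceil(Cn)^{1/\varepsilon}\rceil$. The construction takes polynomial time, and $|E|^{1-\varepsilon}\le r^{(1+\varepsilon)(1-\varepsilon)}\le r$.

If $u\in\mathcal L$, the state graph is connected by (A), and so is its quotient by reorderings. Otherwise, by (B), no sequence of $r$-moves joins $G$ to $G'$. As $r\ge2$, these states are then in different components in both models. Membership in PSPACE was noted in Sect. 3.1. □

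*Proof (of Thm. 2).* Use the machine of Lemma 6(2). The state graph is connected by (A). If $\ell$ $r$-moves join states displaying the two distant words, then $(\ell+1)n\ge2n\cdot2^n$ by (B). Hence $\ell\ge2^n$. □

## 5 An Exact Test for Hyperedges of Bounded Dimension

The instances of Sect. 4 have large heads. The next theorem shows that this is necessary for Thm. 2 and, unless P = PSPACE, for Thm. 1.

**Theorem 3.** *Fix $d$, and consider non-degenerate dihypergraphs whose hyperedges each contain at most $d$ nodes. In both models, IRREDUCIBILITY and REACHABILITY are decidable in polynomial time, and every component of the state graph has polynomial diameter.*

The idea is that only a bounded number of nodes can obstruct swaps. Let $\kappa=3d(d+2)$ and $K=3\kappa d+d+1$. Let $B$ consist of $K$ nodes of largest in-degree together with $K$ nodes of largest out-degree, or of all nodes if $|N|<K$. Call the other nodes, and the entries in their rows, *light*.

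**Lemma 8.** *Under the assumption of Thm. 3, two states $X,Y$ that agree on the rows of $B$ are connected by polynomially many NDSs.*

*Proof.* Let $\Delta$ be the largest in- or out-degree of a light node. We may assume that light nodes exist and $\Delta\ge1$, as otherwise $X=Y$. In each column, $X$ and $Y$ have the same numbers of light $\mathsf T$'s and of light $\mathsf H$'s.

*Case 1: one symbol, say $\mathsf H$, has more than $\kappa\Delta$ light entries.* We work within the light rows. Take any state, a set $R$ of at most $d+2$ light rows, and a set $C$ of at most $d+2$ columns. A *helper* is a light $\mathsf H$-cell $(x,g)$ such that row $x$ is 0 on $C$ and column $g$ is 0 on $R$.

The first requirement excludes at most $d(d+2)$ light rows, each with at most $\Delta$ entries $\mathsf H$. The second excludes at most $2\Delta(d+2)$ columns, each with at most $d$. This totals at most $\kappa\Delta$, so a helper exists.

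We first fix the tails, as in the first phase of the proof of [1, Thm. 1]. Lemma 1, on the full board of light rows, gives swaps taking the light $\mathsf T$'s of $X$ to those of $Y$. Each may be blocked by up to two $\mathsf H$'s in its submatrix $R\times C$. Swap each blocker with a helper for $R,C$. The new $\mathsf H$'s lie outside $R\times C$, so the intended swap becomes an NDS.

Now consider the board of light cells that do not contain $\mathsf T$, with the $\mathsf H$'s as ones. By Fact 1, it suffices to flip chordless directed cycles. If such a cycle has $\ell$ rows, each of its columns contains at least $\ell-2$ entries $\mathsf T$, so $\ell\le d+2$.

Let the cycle have $\mathsf H$ at $(v_i,e_i)$ and 0 at $(v_i,e_{i+1})$, with indices modulo $\ell$. Take a helper $(x,g)$ for its rows and columns. Swap $(x,g)$ with $(v_1,e_1)$. For $i=1,\dots,\ell-1$, swap $(v_i,g)$ with $(v_{i+1},e_{i+1})$. Finally swap $(v_\ell,g)$ with $(x,e_1)$. These NDSs flip the cycle and restore the helper.

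*Case 2: each symbol has at most $\kappa\Delta$ light entries.* By symmetry, assume that some light node has in-degree $\Delta$. Then $K$ nodes of $B$ have in-degree at least $\Delta$.

For each light $\mathsf H$-cell $(v,e)$ of $X$, choose an $\mathsf H$-cell $(x,g)$ such that:

- $x\in B$, the node $x$ is not in $e$, and $x$ was not chosen earlier for $e$;
- $g$ contains no light node, and $g$ was not chosen earlier.

The first requirement leaves at least $(K-d)\Delta$ cells. The second excludes at most $3\kappa\Delta$ columns, hence at most $3\kappa d\Delta$ cells. So a choice always exists.

Swap each $(v,e)$ with its $(x,g)$. Do the same in $Y$, using for each $e$ the same cells $(x,g)$. The two resulting states agree on $B$. In both, the light $\mathsf T$'s and the light $\mathsf H$'s occupy disjoint sets of columns. The swaps of Lemma 1, applied to each symbol separately, are therefore NDSs, and they connect the two states. □

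*Proof (of Thm. 3).* Let $G$ be the given state. The *type* of a hyperedge in a state $X$ consists of its tail and head dimensions, its entries on $B$ in $G$, and its entries on $B$ in $X$. The *census* of $X$ counts the hyperedges of each type. There are $O_d(1)$ types, so there are polynomially many censuses. Join two censuses if states with these censuses differ by an NDS.

Let $p$ be the bound of Lemma 8. If $X$ and $Y$ have the same census, there is a reordering $\sigma$ such that $\sigma X$ agrees with $Y$ on $B$, and $\sigma G$ agrees with $G$ on $B$. Reorderings are automorphisms of the state graph, so
$$\mathrm{dist}(Y,G)\le\mathrm{dist}(Y,\sigma X)+\mathrm{dist}(\sigma X,\sigma G)+\mathrm{dist}(\sigma G,G)\le\mathrm{dist}(X,G)+2p.$$
Hence a state is reachable from $G$ iff its census is reachable from that of $G$. In that case, its distance from $G$ is at most $2p+1$ times the number of censuses.

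It remains to compute the graph of censuses. For each candidate census consistent with $G$, fix one assignment to the rows of $B$ that yields it. Any other such assignment differs by a reordering that preserves all censuses. We must decide whether this assignment extends to a state. For each of the polynomially many possible NDSs, we must also decide whether it extends to a state where that NDS applies. The census after the NDS is then determined.

Both questions ask for a completion of the light rows with at most four prescribed cells, lying in two columns. We answer them by dynamic programming over the light rows, as Miller and Harrison [13] do for binary matrices. Record the numbers of $\mathsf T$'s and $\mathsf H$'s still missing from the two special columns. For each $i+j\le d$, also record how many other columns still miss $i$ entries $\mathsf T$ and $j$ entries $\mathsf H$.

A transition specifies the next row's entries in the special columns, and how many columns of each class receive a $\mathsf T$ or an $\mathsf H$. It must respect that row's degrees and prescribed cells. Columns within a class are interchangeable, so the program is exact. For fixed $d$, it has polynomially many records and transitions.

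In the edge-unordered model, omit the entries in $G$ from the type. Two states with the same census then agree on $B$ after a reordering, so Lemma 8 connects them directly. The rest of the proof is unchanged. □

## 6 Conclusion

The irreducibility conditions of [1] can be replaced by an exact polynomial-time test when hyperedges have bounded dimension. With only tails and out-degrees bounded, by a large enough constant, the problem is PSPACE-complete, and an irreducible chain can have exponential diameter.

Directions for future work include finding the smallest tail dimension for which hardness holds. The case of a single tail node with arbitrary heads, which covers email and bill sponsorship data, is not settled by our results. Another direction is to remove the dependence on $d$ from the exponent in Thm. 3.

## A Sampling the hard instances without swaps

**Lemma 9.** *Given only a dihypergraph $G$ constructed in Sect. 4.5, one can sample exactly uniformly from the edge-ordered set $\mathcal D(G)$ in expected polynomial time.*

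*Proof.* Relax each cell to a probability vector on $\{0,\mathsf T,\mathsf H\}$, keeping the counts in every line. By linear programming, find the cells that have the same integral entry in all fractional solutions, and fix them. The proof of Lemma 2 applies to fractional solutions, so every remaining cell lies on a board.

Join two remaining cells if they share a line. Each board has bounded size, and boards that share a line have numbers within $\beta=O(1)$ of each other. This graph therefore has bounded bandwidth, and a tree decomposition of bounded width can be found in linear time [2].

The remaining cells of any line form a clique, so they lie in a common bag, where the counts for that line can be checked. Dynamic programming over the decomposition counts the states. Choosing the entries bag by bag, in proportion to the numbers of completions, yields a uniform sample. □
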